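# The Worst-Case Bias of Multi-Task Learning and the Singular Values of Fisher Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

When two regression tasks share their parameters, the difference between their models becomes a bias through a random linear map. The eigenvalues of this map lie in $[0,1]$, but the map is not symmetric. We ask whether it can amplify the model difference, and by how much. We find the limiting singular value distribution and the limiting norm of the map under covariate shift. This resolves a problem on Fisher matrices left open in [1]. We then show that $n_2$ Gaussian target samples in dimension $p$ limit the bias to asymptotically $(n_2+p)/(n_2-p)$ times the squared model distance, for every independent source dataset. This constant is sharp. Without covariate shift, there is a phase transition at $\sqrt{\rho_1\rho_2}=\sqrt{\rho_1+\rho_2}+1/2$, where $\rho_i=n_i/p$. Above it, no weighting of the tasks amplifies any model difference. Below it, some weighting does.

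## 1 Introduction

Multi-task learning lowers the variance of an estimator by borrowing samples from a source task. The price is a bias, caused by the difference between the source model $\beta_1$ and the target model $\beta_2$. The paper [1] analyzes this tradeoff for hard parameter sharing in high-dimensional linear regression. Later work computes the bias exactly when $\beta_1-\beta_2$ is independent of the features [2, 3, 4].

However, an analyst who has seen the features usually knows at most a bound on the distance between the models. A guarantee for that dataset must cover every direction of $\beta_1-\beta_2$. It therefore depends on the largest singular value of the map from model difference to bias. This map is a multiple of the inverse of a shifted Fisher matrix $(X_1^\top X_1)^{-1}X_2^\top X_2+v^2$. The eigenvalues of Fisher matrices are classical [6], but Remark C.7 of [1] leaves their singular values as an open problem.

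In this work, we solve that problem and use the solution to answer a further question. *With noiseless labels, can the multi-task estimator be farther from the target model than the source model is?* We call this *amplification*. It is impossible when the sample covariance matrices are replaced by their expectations.

**Main results.** First, we describe the limiting singular values by three scalar equations (Theorem 3.2). The real solutions of the same equations give the limiting norm. The main step is a sum-of-squares identity for quadratic expressions in the two sample covariance matrices (Lemma 3.1).

Second, we examine the three properties of task data studied in [1].

- **Task similarity:** We find the exact radius within which every source model gives positive transfer (Proposition 3.3).
- **Sample size:** We find the critical target sample size for amplification under covariate shift. Without covariate shift it has a closed form (Theorem 3.4).
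- **Covariate shift:** No independent source can amplify the squared distance by more than $(n_2+p)/(n_2-p)+o(1)$. A covariate shift with two distinct eigenvalues approaches this factor (Theorem 3.5).

## 2 Problem Formulation for the Worst-Case Bias

**Problem setup.** Task $i\in\{1,2\}$ has features $X_i\in\mathbb R^{n_i\times p}$ and labels $Y_i=X_i\beta_i+\varepsilon_i$, with independent centered noise of variance $\sigma^2$. Task 2 is the target. We assume $X_2=Z_2\Sigma_2^{1/2}$, where $\Sigma_2\succ0$ and $Z_2$ has independent standard Gaussian entries. Section 3.5 treats other entry distributions. We take $n_2=\rho p$ for a fixed $\rho=\rho_2>1$. The source matrix $X_1$ is independent of $X_2$ and otherwise arbitrary.

The hard parameter sharing model of [1] has one shared vector and two scalar output layers. If their ratio is $v\ne0$, the target estimator is
$$\hat\beta^{\rm MTL}=\arg\min_{B}\ \|vX_1B-Y_1\|^2+\|X_2B-Y_2\|^2 .$$
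Put $s=v^2$ and $\delta=\Sigma_2^{1/2}(\beta_1/v-\beta_2)$, and define
$$K=\tfrac1p\Sigma_2^{-1/2}X_1^\top X_1\Sigma_2^{-1/2},\qquad S=\tfrac1pZ_2^\top Z_2,\qquad R_s=(S+sK)^{-1}K,\qquad T_s=sR_s .$$
Given the features, the prediction loss is [1, Section 2]
$$L(\hat\beta^{\rm MTL})=\|T_s\delta\|^2+\frac{\sigma^2}{p}\operatorname{Tr}(S+sK)^{-1}. \tag{2.1}$$
The single-task loss is $L(\hat\beta^{\rm STL})=\sigma^2p^{-1}\operatorname{Tr}S^{-1}$.

**Problem statement.** The number $\|\delta\|^2$ is the loss of the rescaled source model $\beta_1/v$ on the target task. So amplification occurs for some $\delta$ exactly when $\|T_s\|>1$. Our goal is to find the singular values of $T_s$.

When $K$ is invertible, $R_s^{-1}=K^{-1}S+v^2$. This is the matrix of [1, Remark C.7], written in the coordinates where the loss is Euclidean. We allow $s=0$ in $R_s$ to include the unshifted Fisher matrix.

All results except Theorem 3.5 use the following assumption. Their limits hold in probability as $p\to\infty$.

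**Assumption 2.1.** *Almost surely, the empirical spectral distribution of $K$ converges to a deterministic, compactly supported law $\mu$ that is not concentrated at $0$. The largest distance from an eigenvalue of $K$ to $\operatorname{supp}\mu$ tends to zero.*

In the model of [1], this holds when the spectrum of $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$ converges without outliers [7, Chapter 6].

## 3 Comparing the Bias to the Model Distance

### 3.1 Analyzing the Singular Values using Quadratic Inequalities

For $J=(J_0,J_1,J_2)$, let
$$H_J=J_0K^2+J_1(KS+SK)+J_2S^2 .$$
For $J(\zeta)=(s^2-\zeta,\,s,\,1)$ we have
$$H_{J(\zeta)}=(S+sK)(\mathrm{Id}-\zeta R_sR_s^\top)(S+sK). \tag{3.1}$$
Finding $\|R_s\|$ thus amounts to deciding when $H_J$ is positive.

For unknowns $(g,c,\theta)$ with $g$, $\theta$ and $1-\theta J_2$ nonzero, set
$$h=\frac1{1-\theta J_2},\qquad e(k)=c-J_1k,\qquad Q(k)=\frac\rho g+J_0k^2-\theta\,e(k)^2 .$$
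Consider the equations
$$\int\frac{d\mu}{Q}=g,\qquad \int\frac{e\,d\mu}{Q}=h,\qquad \int\frac{e^2\,d\mu}{Q}=h\Big(2ch+J_2-\frac\rho\theta\Big). \tag{3.2}$$
We call $(g,c,\theta)$ *admissible* if it is real, $\theta>0$, and $Q>0$ on $\operatorname{supp}\mu$.

**Lemma 3.1** (Positivity)**.** *For $J\in\mathbb R^3$, the smallest eigenvalue of $H_J$ converges to a constant $\lambda(J)$.*

- *If $\lambda(J)>0$, then (3.2) has an admissible solution.*
- *If (3.2) has an admissible solution, then $\lambda(J)\ge0$.*

Any admissible solution certifies positivity, so no choice of branch or stability check is needed.

For $s\ge0$, let $a$ be the unique positive root of $a+\int\frac{a}{a+sk}\,d\mu=\rho$. Put
$$\theta_0=\frac1\rho\int\frac{a^2\,d\mu}{(a+sk)^2}\in(0,1),\qquad c_0=\frac{a(1-\theta_0)}{\theta_0},\qquad g_0=\frac{\rho}{ac_0}.$$

**Theorem 3.2** (Singular values)**.** *Fix $s\ge0$ and take $J=J(\zeta)$ in (3.2).*

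*(i) The norm satisfies*
$$\|R_s\|^{-2}\to\zeta_*(s):=\sup\{\zeta\in\mathbb R:\ \text{(3.2) has an admissible solution}\}\in(0,\infty).$$

*(ii) The empirical distribution of the squared singular values of $R_s$ converges to the compactly supported law $\nu_s$ determined by*
$$\int\frac{x}{1-\zeta x}\,d\nu_s(x)=\int\frac{k^2}{Q(k)}\,d\mu(k).$$
*For small $\zeta$, the triple $(g,c,\theta)$ is the unique solution of (3.2) near $(g_0,c_0,\theta_0)$. The solution and the formula extend analytically to $\mathbb C\setminus[\zeta_*,\infty)$.*

We write $A(s)=s^2/\zeta_*(s)$ for the limit of $\|T_s\|^2$. Appendix B proves the lemma and the theorem.

### 3.2 Task Similarity

The norm turns (2.1) into a condition that involves only the distance between the models.

**Proposition 3.3** (Radius of positive transfer)**.** *Fix $v\ne0$ and let*
$$d_*^2=\frac{\sigma^2}{A(s)}\Big(\frac{\rho}{\rho-1}-\frac\rho a\Big).$$
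*For fixed $d\ge0$, the following holds with probability tending to one.*

- *If $d<d_*$, then $L(\hat\beta^{\rm MTL})<L(\hat\beta^{\rm STL})$ for all models with $\|\delta\|\le d$.*
- *If $d>d_*$, then $L(\hat\beta^{\rm MTL})>L(\hat\beta^{\rm STL})$ for some models with $\|\delta\|=d$.*

The unfavorable direction depends on the features. For a uniformly random direction, the threshold uses the mean squared singular value in place of $A(s)$. By Theorem 3.2(ii) at $\zeta=0$, this mean tends to $(1-\theta_0)^{-1}\int (sk)^2(a+sk)^{-2}d\mu$.

### 3.3 Sample Size

Suppose that the convex hull of $\operatorname{supp}\mu$ is $[k_-,k_+]$ with $0<k_-<k_+$. This holds in the model of [1]. Let $m(\alpha)=\int(k-\alpha)^{-1}d\mu(k)$, and define
$$\Psi(\alpha_-,\alpha_+)=\tfrac14(\alpha_+-\alpha_-)\big(m(\alpha_-)-m(\alpha_+)\big),$$
$$\rho_*=\inf\big\{\Psi(\alpha_-,\alpha_+):\ 0<\alpha_-<k_-,\ \ \alpha_+>k_+,\ \ \alpha_-m(\alpha_-)+\alpha_+m(\alpha_+)=-1\big\}.$$

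**Theorem 3.4** (Amplification threshold)**.**

- *If $\rho_2>\rho_*$, then with probability tending to one, $KS+SK\succ0$ and $\|T_s\|<1$ for all $s>0$.*
- *If $\rho_2<\rho_*$, then $\lambda(0,1,0)<0$, and $A(s)>1$ for all sufficiently large $s$.*

*If the source is Gaussian with $\Sigma_1=\Sigma_2$ and $n_1=\rho_1p$, where $\rho_1>1$, then*
$$\rho_2\gtrless\rho_*\quad\Longleftrightarrow\quad\sqrt{\rho_1\rho_2}\gtrless\sqrt{\rho_1+\rho_2}+\tfrac12 .$$

For equal sample sizes, the threshold is $n_1=n_2=(3/2+\sqrt2)p\approx2.91p$. The deterministic criterion for $KS+SK\succ0$ in terms of condition numbers [16] gives $(\sqrt{\rho_1}-1)(\sqrt{\rho_2}-1)>2$, which asks for exactly twice as many samples. The proof is in Appendix C.

**Connection to gradient conflicts.** Take $\Sigma_1=\Sigma_2=\mathrm{Id}$, $\beta_1=\beta_2$ and $\sigma=0$. At $\beta_2+x$, the gradients of the two squared losses are positive multiples of $Kx$ and $Sx$. Below the threshold, they have a negative inner product for some $x$. Hence two identical, noiseless tasks can have conflicting gradients in the sense of [17]. Above the threshold, they never do.

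### 3.4 Covariate Shift

We now drop Assumption 2.1. The source may have any size, covariance and distribution.

**Theorem 3.5** (Largest amplification)**.** *For every $D>0$ there is a constant $C=C(\rho,D)$ with the following property. For large $p$ and every $X_1$ independent of $X_2$, with probability at least $1-p^{-D}$,*
$$\sup_{s>0}\|T_s\|^2\le\frac{n_2+p}{n_2-p}+C\sqrt{\frac{\log p}{p}} .$$
*The constant is sharp. For any $\eta>0$, $s>0$ and $\rho_1>1$, some Gaussian source with $n_1=\rho_1p$ and bounded condition number has $\|T_s\|^2\ge\frac{n_2+p}{n_2-p}-\eta$ with probability tending to one.*

The bound is uniform in $s$, so it covers output layers tuned on data. Kantorovich's inequality and the extreme eigenvalues of $S$ give only the square of this constant.

The extremal shift has eigenvalues $\lambda$ and $1/\lambda$ for a large $\lambda$, like the example in [1, Section 3.4]. The large eigenvalue occupies a fraction $(\rho-1)/(2\rho)$ of the directions. The proof is in Appendix D.

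### 3.5 Extensions

The limit theorems also hold for non-Gaussian target features of the kind used in [1].

**Proposition 3.6** (Non-Gaussian features)**.** *Suppose that the entries of $Z_2$ are i.i.d. from a fixed law with mean zero, variance one and all moments finite. Then Lemma 3.1, Theorem 3.2, Proposition 3.3 and Theorem 3.4 remain true.*

The proof is in Appendix E.

## 4 Related Work

*Multi-task learning theory.* Exact risks of pooled estimators are derived in [2, 3, 4]. Their bias formulas are quadratic forms or traces, which determine neither the singular value distribution nor the norm. Zhang et al. [5] study worst-case transfer for fixed designs. They use a design-dependent geometry in which both Gram matrices are diagonal, so amplification does not arise.

*Matrix-weighted averages.* Chamberlain and Leamer [13] showed that a matrix-weighted average of two vectors can lie far from the segment between them. Appendix D uses their expansion of such an average into subset regressions [14]. We combine it with a determinantal change of measure, an idea from volume sampling [15].

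*Random matrix theory.* Wachter [6] found the eigenvalue law of Fisher matrices. The existence of our limits follows from strong asymptotic freeness [8, 9]. Linearization and subordination give general fixed-point procedures for functions of free variables [10, 11], and our derivation of (3.2) is an instance of that method.

Certifying a spectral edge on Fock space is an idea of Lehner [12]. His formula concerns the extreme spectrum of a linear pencil. Our norm corresponds to an interior gap of the pencil, and we use a different identity, (B.4), to certify it. To our knowledge, this identity, the threshold and the sharp constant are new.

## 5 Conclusions and Open Problems

We determined the singular values of the map from model difference to bias. Hard parameter sharing can amplify this difference when samples are scarce, but only by a factor set by the target sample size.

Three questions remain. We have not determined the fluctuations of $\|T_s\|$, or the behavior exactly at the threshold. Our proof of Theorem 3.5 needs a Gaussian target. Finally, several sources with different models would require a version of Lemma 3.1 for more than two matrices.

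## A Details of the Limiting Model

**Strong convergence.** We use the following result [9]. A GOE matrix and a deterministic matrix satisfying Assumption 2.1 converge strongly to a free pair. That is, the normalized trace and the norm of every polynomial converge almost surely to those in the limiting algebra, whose trace $\tau$ is faithful.

The matrix $S$ is orthogonally invariant, and its extreme eigenvalues tend to $(\sqrt\rho\pm1)^2$. As in [8], it can therefore be coupled to a continuous function of a GOE matrix, with error $o(1)$ in norm. Conditioning on $K$, we find that $(K,S)$ converges strongly to a free pair. In the limit, $K$ has law $\mu$ and $S$ is free Poisson, with all free cumulants equal to $\rho$.

The spectrum of $S+sK$ stays in a compact subset of $(0,\infty)$, where the inverse is a uniform limit of polynomials. Hence $\lambda_{\min}(H_J)$, $\|R_s\|$ and the moments of $R_sR_s^\top$ converge to their values for the free pair. In Appendices A–C, the letters $K,S$ denote this pair, and $H\succ0$ means that $H$ is positive and invertible.

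**A moment recursion.** Let $\mathcal E$ be the trace-preserving conditional expectation onto functions of $K$. For a monomial $P$ in $K$ and $S$,
$$\mathcal E[SP]=\rho\,\mathcal E[P]+\sum_{P=P_1SP_2}\tau(P_1S)\,\mathcal E[P_2]. \tag{A.1}$$
To see this, expand $\tau(SPf(K))$ over noncrossing partitions. Either the first $S$ is a singleton, or its block ends at the marked $S$ in $P_1SP_2$. In the second case, deleting the first $S$ leaves the weight unchanged, because all cumulants of $S$ are equal.

**A Fock space model.** On $\bigoplus_{j\ge1}L^2(\mu)^{\otimes j}$, let $K$ multiply the first factor by $k$, and let $\ell\xi=1\otimes\xi$. Then
$$\ell^*f(K)\ell=\Big(\int f\,d\mu\Big)\mathrm{Id}. \tag{A.2}$$
This is the free product representation of $K$ and the unilateral shift, with state given by the vector $1\in L^2(\mu)$. The operator $S=(\sqrt\rho+\ell)(\sqrt\rho+\ell^*)$ is free Poisson with rate $\rho$ in this state; see [18]. So $H_J$ has the same distribution here as under $\tau$. Since $\tau$ is faithful, any lower bound on $H_J$ in this model is a lower bound on $\lambda(J)$.

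## B Proofs of Lemma 3.1, Theorem 3.2 and Proposition 3.3

Equations (3.2) say that the following matrix vanishes:
$$\Delta=\begin{pmatrix}g&h\\h&h(2ch+J_2-\rho/\theta)\end{pmatrix}-\int\frac1Q\begin{pmatrix}1&e\\e&e^2\end{pmatrix}d\mu .$$

**Step I: Deriving the equations.** Let $J_1,J_2$ be real and $J_0$ complex. Assume that $H_J$ is invertible and $\tau(H_J^{-1})\ne0$. Set
$$\mathcal L=\begin{pmatrix}J_0K^2&S&J_1K\\S&0&-1\\J_1K&-1&J_2\end{pmatrix},\qquad E=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \hat E=E\oplus0 .$$
The Schur complement of the lower $2\times2$ block is $H_J$, so $\mathcal L$ is invertible. With $\tau$ and $\mathcal E$ applied entrywise, we claim that $\tau(\mathcal L^{-1})$ is symmetric and
$$\mathcal E[S\mathcal L^{-1}]=\big(\rho-\tau(S\mathcal L^{-1})\hat E\big)\,\mathcal E[\mathcal L^{-1}]. \tag{B.1}$$

By conjugation, we may assume $\operatorname{Im}J_0\le0$. For $\mathcal L-i\eta$ with $\eta$ large, (B.1) follows from (A.1) and the Neumann series. The symmetry follows because $\tau$ is invariant under reversing words in $K,S$. Since $\mathcal L-i\eta$ is invertible for every $\eta\ge0$, both claims extend analytically to $\eta=0$.

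The matrix $\rho\hat E-\hat E\tau(S\mathcal L^{-1})\hat E$ has the form $\Omega\oplus0$. By (B.1),
$$\hat E\,\mathcal E[S\mathcal L^{-1}]=(\Omega\oplus0)\,\mathcal E[\mathcal L^{-1}].$$
Let $G$ be the upper $2\times2$ block of $\tau(\mathcal L^{-1})$. Applying $\tau$ gives $\Omega=\rho E-\Omega GE$, that is,
$$\Omega(E+G)=\rho\,\mathrm{Id}. \tag{B.2}$$
Thus $\Omega$ is invertible and symmetric. Write $\Omega=\left(\begin{smallmatrix}-\omega'&b\\b&-\omega\end{smallmatrix}\right)$. Applying $\mathcal E$ to $\mathcal L\mathcal L^{-1}=\mathrm{Id}$ gives $\mathcal E[\mathcal L^{-1}]=P(K)^{-1}$, where
$$P(k)=\begin{pmatrix}J_0k^2-\omega'&b&J_1k\\b&-\omega&-1\\J_1k&-1&J_2\end{pmatrix}.$$

Put $g=G_{11}=\tau(H_J^{-1})$ and $h=1+\omega J_2$. By (B.2), $g=\rho\omega/(b^2-\omega\omega')$, so $\omega\ne0$. Also $(P^{-1})_{11}=-h/\det P$, so $h\ne0$. Define $c=b/\omega$ and $\theta=\omega/h$. Then $h=(1-\theta J_2)^{-1}$ and
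$$\omega=\theta h,\qquad b=c\omega,\qquad \omega'=c^2\omega-\rho/g. \tag{B.3}$$
In these variables, block inversion shows that the upper $2\times2$ block of $P^{-1}$ is
$$\frac1Q\begin{pmatrix}1&c-e/h\\c-e/h&(c-e/h)^2\end{pmatrix}-\begin{pmatrix}0&0\\0&J_2/h\end{pmatrix},\qquad\text{while}\qquad \rho\,\Omega^{-1}=\begin{pmatrix}g&cg\\cg&c^2g-\rho/\omega\end{pmatrix}.$$
Hence $\rho\Omega^{-1}-E-G=N\Delta N^\top$ with $N=\left(\begin{smallmatrix}1&0\\c&-1/h\end{smallmatrix}\right)$. So (B.2) and (3.2) are equivalent under (B.3).

We have found a solution of (3.2) with $\mathcal E[H_J^{-1}]=1/Q(K)$. We call it the *canonical* solution. It is continuous in $J$ and analytic in $J_0$.

**Step II: The initial point.** Take $J=J(\zeta)$. Eliminating the third coordinate, we see that the upper blocks of $\mathcal L^{-1}$ and $P^{-1}$ are the inverses of
$$\begin{pmatrix}-\zeta K^2&S+sK\\S+sK&-1\end{pmatrix}\qquad\text{and}\qquad \tilde P=\begin{pmatrix}-\zeta k^2&sk\\sk&-1\end{pmatrix}+\Omega .$$
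At $\zeta=0$, the first matrix gives $G_{22}=0$ and $G_{12}=\tau((S+sK)^{-1})>0$. By (B.2),
$$\omega'=0,\qquad b=\rho/(1+G_{12})>0,\qquad \omega=gb^2/\rho.$$
The second matrix then gives $G_{12}=\int(b+sk)^{-1}d\mu$ and $g=h\int(b+sk)^{-2}d\mu$. Thus $b=a$, and the canonical solution is $(g_0,c_0,\theta_0)$. We also obtain $\tau((S+sK)^{-1})=\rho/a-1$.

Equation (B.2) is the fixed-point equation $\Omega=\rho(E+\int\tilde P^{-1}d\mu)^{-1}$. At the initial point, the derivative of its right side is
$$X\mapsto\frac1\rho\int(\Omega\tilde P^{-1})\,X\,(\Omega\tilde P^{-1})^\top d\mu .$$
Here $\Omega\tilde P^{-1}$ is lower triangular, with both diagonal entries equal to $a/(a+sk)$. So every eigenvalue of the derivative equals $\theta_0<1$. The implicit function theorem gives local uniqueness for small $\zeta$.

**Step III: Positivity gives an admissible solution.** If $H_J\succ0$, then $G$ is Hermitian and symmetric, so the canonical solution is real. The identity $1/Q=\mathcal E[H_J^{-1}]$ gives $Q\ge\lambda(J)>0$ on $\operatorname{supp}\mu$.

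The parameter $\theta$ is continuous and nonzero on the convex set $\{J:H_J\succ0\}$. At $J=(0,0,1)$, Step II with $s=0$ gives $\theta=1/\rho$. Hence $\theta>0$ throughout.

**Step IV: An admissible solution gives positivity.** Let $(g,c,\theta)$ be any admissible triple, not necessarily a solution. Work in the real Fock space, and write $e,Q$ for $e(K),Q(K)$. For a vector $x$, put
$$y=(\sqrt\rho+\ell^*)x,\qquad \eta_1=\sqrt\rho\,x/g,\qquad \eta_2=-y/h.$$
We claim that
$$\langle x,H_Jx\rangle=\theta\Big\|\frac{\sqrt\rho}\theta y+J_2\ell y-ex\Big\|^2+\big\|Q^{-1/2}(Qx+\ell\eta_1+e\ell\eta_2)\big\|^2+\sum_{i,j}\Delta_{ij}\langle\eta_i,\eta_j\rangle. \tag{B.4}$$

We have $Sx=\sqrt\rho\,y+\ell y$, $\langle x,Sx\rangle=\|y\|^2$ and $J_1K=c-e$. The left side therefore equals
$$J_0\|Kx\|^2+\big(2c+J_2(\rho+1)\big)\|y\|^2+2\sqrt\rho J_2\langle y,\ell y\rangle-2\sqrt\rho\langle y,ex\rangle-2\langle\ell y,ex\rangle .$$
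Subtract the first square in (B.4), and use $J_2(\rho+1)-\rho/\theta-\theta J_2^2=(J_2-\rho/\theta)/h$. What remains is
$$\langle x,Qx\rangle-\frac\rho g\|x\|^2-\frac2h\langle\ell y,ex\rangle+\Big(2c+\frac{J_2-\rho/\theta}{h}\Big)\|y\|^2 . \tag{B.5}$$
By (A.2), the other two terms of (B.4) add up to
$$\langle x,Qx\rangle+2\langle\ell^*x,\eta_1\rangle+2\langle ex,\ell\eta_2\rangle+g\|\eta_1\|^2+2h\langle\eta_1,\eta_2\rangle+h\Big(2ch+J_2-\frac\rho\theta\Big)\|\eta_2\|^2 .$$
Substituting $\ell^*x=y-\sqrt\rho\,x$ turns this into (B.5), which proves (B.4).

Consequently $\Delta=0$ implies $H_J\succeq0$, and $\Delta\succ0$ implies $H_J\succ0$. This completes the proof of Lemma 3.1.

**Step V: Conclusion.** By (3.1), $H_{J(\zeta)}\succ0$ for real $\zeta<\|R_s\|^{-2}$, and $H_{J(\zeta)}\not\succeq0$ for $\zeta>\|R_s\|^{-2}$. Lemma 3.1 now gives Theorem 3.2(i).

For $\zeta\notin[\zeta_*,\infty)$, the operator $H=H_{J(\zeta)}$ is invertible. Moreover $\tau(H^{-1})\neq0$: it is positive for real $\zeta$, and its imaginary part is $\operatorname{Im}\zeta\cdot\tau(H^{-1}K^2(H^{-1})^*)$. So Step I applies, and (3.1) gives
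$$\int\frac{x\,d\nu_s(x)}{1-\zeta x}=\tau\big(R_s^*(1-\zeta R_sR_s^*)^{-1}R_s\big)=\tau(KH^{-1}K)=\int\frac{k^2}{Q}\,d\mu .$$
Together with Step II, this proves Theorem 3.2(ii).

Finally, (2.1) and Step II show that the largest value of $L(\hat\beta^{\rm MTL})-L(\hat\beta^{\rm STL})$ over $\|\delta\|\le d$ converges to
$$d^2A(s)+\sigma^2\Big(\frac\rho a-1-\frac1{\rho-1}\Big)=A(s)(d^2-d_*^2).$$
This proves Proposition 3.3. $\square$

## C Proof of Theorem 3.4

Let $H=KS+SK$. By (3.1), $S^2+sH$ is congruent to $\mathrm{Id}-T_sT_s^\top$, both for finite $p$ and in the limit. If $H\succ0$, this is positive for all $s>0$. If $H$ has negative spectrum, so does $S^2+sH$ for large $s$. The two bullet points therefore reduce to Steps I and II below.

For $\alpha_-<k_-$ and $\alpha_+>k_+$, write $\alpha_\pm=c\pm r$, $e=c-k$ and $m_\pm=m(\alpha_\pm)$. Partial fractions give
$$\int\frac{r^2\,d\mu}{r^2-e^2}=\Psi,\qquad u:=\int\frac{e\,d\mu}{r^2-e^2}=\frac{m_-+m_+}2,\qquad 2cu=2\Psi+\alpha_-m_-+\alpha_+m_+ . \tag{C.1}$$
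The function $y_-=\alpha_-m_-$ is strictly increasing in $\alpha_-$ and vanishes at $0$. The function $y_+=-1-\alpha_+m_+=\int\frac{k}{\alpha_+-k}d\mu$ decreases strictly to $0$ as $\alpha_+\to\infty$. The constraint defining $\rho_*$ is $y_-=y_+$, so it can be satisfied.

**Step I: If $\rho>\rho_*$, then $H\succ0$.** Choose a feasible pair with $\Psi<\rho$. Then $c>r$, and $2cu=2\Psi-1>0$ because $\Psi\ge1$. For $J=(0,1,0)$, take
$$\theta=u+(\rho-\Psi)c/r^2,\qquad g=\rho/(\theta r^2).$$
Then $h=1$ and $Q=\theta(r^2-e^2)$, so the triple is admissible. By (C.1),
$$\theta\Delta=\begin{pmatrix}\rho/r^2&\theta\\\theta&2c\theta-\rho\end{pmatrix}-\begin{pmatrix}\Psi/r^2&u\\u&\Psi-1\end{pmatrix}=\frac{\rho-\Psi}{r^2}\begin{pmatrix}1&c\\c&2c^2-r^2\end{pmatrix}\succ0 .$$
Identity (B.4) gives $H\succ0$.

**Step II: If $H\succeq0$, then $\rho\ge\rho_*$.** For $\epsilon>0$ we have $H+\epsilon S^2\succ0$. Take an admissible solution for $J=(0,1,\epsilon)$. Then $Q=\theta(r^2-e^2)$ with $r^2=\rho/(g\theta)$, and the roots $\alpha_\pm=c\pm r$ enclose $[k_-,k_+]$. Equations (3.2) become
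$$\Psi=\rho,\qquad u=\theta h,\qquad \rho-1=u(2ch+\epsilon)-h\rho,\qquad\text{where } h=1+\epsilon u .$$
Since $|u|\le\rho/r\le2\rho/(k_+-k_-)$, we get $h\to1$ and $2cu\to2\rho-1$ as $\epsilon\to0$. By (C.1), $y_--y_+\to0$.

As $y_+>0$, it follows that $\liminf\alpha_-\ge0$. Hence $m_-$ stays bounded away from zero. The equation $\Psi=\rho$ then bounds $\alpha_+$ and $m_--m_+$ from above. Thus $y_-$, $y_+$, $\alpha_-$ and $\alpha_+$ eventually stay in a compact subset of $(0,\infty)$.

Move one endpoint outward until the larger of $y_\pm$ equals the smaller. The new pair is feasible. Away from $y=0$, the inverse functions $y\mapsto\alpha_\pm$ are bounded, monotone and continuous, hence uniformly continuous. So the quantity
$$\Psi=\tfrac14(\alpha_+-\alpha_-)\Big(\frac{y_-}{\alpha_-}+\frac{1+y_+}{\alpha_+}\Big)$$
changes by $o(1)$. This gives $\rho_*\le\rho$.

**Step III: No covariate shift.** Now $\mu$ is the Marchenko–Pastur law, for which $\alpha=\rho_1/(1+m)-1/m$. The quantity $1+\alpha m=\rho_1m/(1+m)$ ranges over $(1,\sqrt{\rho_1})$ for $\alpha\in(0,k_-)$, and over $(-\sqrt{\rho_1},0)$ for $\alpha>k_+$. Feasible pairs are therefore indexed by $y\in(0,\sqrt{\rho_1}-1)$, with
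$$m_-=\frac{1+y}{\rho_1-1-y},\qquad m_+=-\frac y{\rho_1+y},\qquad \alpha_-=\frac y{m_-},\qquad \alpha_+=-\frac{1+y}{m_+}.$$
Put $\kappa=y(1+y)/\rho_1$, which ranges over $(0,1-\rho_1^{-1/2})$. By (C.1),
$$4\Psi-2=(\alpha_-+\alpha_+)(m_-+m_+)=\frac{1+(2\rho_1+1)\kappa}{\kappa}\cdot\frac{1+2\kappa}{\rho_1-1-\kappa}.$$
With $\bar\rho=\rho_1+\rho_2$, the inequality $\Psi<\rho_2$ rearranges to
$$4\rho_1\rho_2>4\bar\rho+1+4\bar\rho\kappa+1/\kappa .$$
The right side is at least $(2\sqrt{\bar\rho}+1)^2$, with equality at $\kappa=1/(2\sqrt{\bar\rho})$. This value is in the allowed range whenever $\sqrt{\rho_1\rho_2}>\sqrt{\bar\rho}+\frac12$, since then
$$1-\frac1{\sqrt{\rho_1}}>\frac{\sqrt{\bar\rho}-\sqrt{\rho_2}+\frac12}{\sqrt{\bar\rho}+\frac12}>\frac1{2\sqrt{\bar\rho}} .$$
The last step uses $2\sqrt{\bar\rho}(\sqrt{\bar\rho}-\sqrt{\rho_2})>\rho_1>\frac12$.

So $\rho_2>\rho_*$ holds exactly when $\sqrt{\rho_1\rho_2}-\sqrt{\rho_1+\rho_2}>\frac12$. The left side is continuous and strictly increasing in $\rho_2$, which gives the reverse case. $\square$

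## D Proof of Theorem 3.5

Write $n=n_2$, $W=Z_2^\top Z_2$ and $\Lambda_*=\sqrt{(n+p)/(n-p)}$. Condition on $X_1$. By the orthogonal invariance of $W$, we may assume $K=\operatorname{diag}(k_1,\dots,k_p)$. In Steps I–IV, the constants $C$ and $c$ depend only on $\rho$.

**Step I: Averaging over subsets.** Fix $s$ and put $M=psK$. For $I\subseteq\{1,\dots,p\}$, let $W_I^{+}$ be $W_{II}^{-1}$ padded with zeros, and let $\Pi_I=\mathrm{Id}-W_I^{+}W$. Differentiate the expansion
$$\det(M+W)=\sum_I\det W_{II}\prod_{i\notin I}M_{ii}$$
in the entries of $W$. This expresses $(M+W)^{-1}$ as an average of the matrices $W_I^+$, as in [14]. Since $T_s=\mathrm{Id}-(M+W)^{-1}W$, we obtain
$$wT_s=\sum_I\gamma_Iw_I\Pi_I,\qquad w=\sum_I\gamma_Iw_I,\qquad w_I=\frac{\det W_{II}}{\mathbb E\det W_{II}} .$$
Here the $\gamma_I$ are deterministic probability weights, proportional to $\mathbb E[\det W_{II}]\prod_{i\notin I}M_{ii}$.

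Let $\mathbb E_I$ denote expectation under the density $w_I$. For convex $\phi\ge0$, Jensen's inequality gives
$$\mathbb E[w\,\phi(T_s)]\le\max_I\mathbb E_I\,\phi(\Pi_I). \tag{D.1}$$
For $|I|=q$, the determinant $\det W_{II}$ is a product of independent $\chi^2$ variables with $n,\dots,n-q+1$ degrees of freedom. Jensen's inequality therefore also gives
$$\mathbb E\,w^{-1}\le\max_I\mathbb E\,w_I^{-1}=\max_{q\le p}\frac{n(n-1)}{(n-q)(n-q-1)}\le C. \tag{D.2}$$

**Step II: One subset.** Let $q'=p-q$. If $qq'=0$, then $\|\Pi_I\|\le1$. Otherwise $\|\Pi_I\|^2=1+\|W_{II}^{-1}W_{II^c}\|^2$.

Under the density $w_I$, the block $W_{II}$ is Wishart with $n+2$ degrees of freedom. The columns of $Z_2$ outside $I$ remain independent standard Gaussians. Thus $\|W_{II}^{-1}W_{II^c}\|$ has the law of
$$\max_{\|x\|=1}\|\Gamma_1x\|/\|\Gamma_2x\|,$$
where $\Gamma_1\in\mathbb R^{q'\times q}$ and $\Gamma_2\in\mathbb R^{(n+2)\times q}$ are independent standard Gaussian matrices.

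Let $\Gamma$ be the two matrices stacked. For $t>0$ and unit vectors $x,y_1,y_2$, put $z=(y_1,-ty_2)$. The ratio exceeds $t$ exactly when
$$f=\max_{x,y_1}\min_{y_2}\langle z,\Gamma x\rangle>0.$$
Compare this process with $\langle z,\xi\rangle+\sqrt{1+t^2}\langle x,\xi'\rangle$, where $\xi,\xi'$ are independent standard Gaussian vectors. The increment variances of the second process exceed those of the first by
$$2(1+t^2-\langle z,z'\rangle)(1-\langle x,x'\rangle).$$
This is nonnegative, and it vanishes when the indices of the maximum agree. Under these two conditions, Gordon's inequality [19] says that the second process has the larger expected max-min. Therefore
$$\mathbb Ef\le\sqrt{q'}+\sqrt{(1+t^2)q}-t\sqrt n\le\sqrt{(2+t^2)p}-t\sqrt n . \tag{D.3}$$

The last expression vanishes at $t_*=\sqrt{2p/(n-p)}$, and $1+t_*^2=\Lambda_*^2$. Its derivative in $t$ is at most $\sqrt p-\sqrt n$. Also, $f$ is $\sqrt{1+t^2}$-Lipschitz in $\Gamma$. Gaussian concentration at $t=t_*+\epsilon$ gives
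$$\mathbb P_I(\|\Pi_I\|>\Lambda_*+\epsilon)\le e^{-c\epsilon^2p}\qquad(0<\epsilon\le1).$$
The inverse Wishart mean gives $\mathbb E_I\|\Pi_I\|^2\le1+qq'/(n+1-q)\le Cp$.

**Step III: Removing the weight.** Apply (D.1) to $\phi(T)=(\|T\|-\Lambda_*-\epsilon)_+$. Let $\mathcal B$ be the event $\|T_s\|>\Lambda_*+2\epsilon$. Step II and the Cauchy–Schwarz inequality give
$$\mathbb E[w\mathbf 1_{\mathcal B}]\le C\epsilon^{-1}\sqrt p\,e^{-c\epsilon^2p/2}.$$
Moreover, $\mathbb P(\mathcal B)^2\le\mathbb E[w^{-1}]\,\mathbb E[w\mathbf 1_{\mathcal B}]$. By (D.2), we get $\mathbb P(\mathcal B)\le p^{-D-3}$ when $\epsilon$ is a large enough multiple of $\sqrt{\log p/p}$.

**Step IV: A net for $s$.** Let $\varphi_s(k)=sk/(1+sk)$. We may assume $K\neq0$. The sum $\sum_i\varphi_s(k_i)$ increases strictly and continuously from $0$, and is at most $p$. Take the at most $p^2+1$ values of $s$ where it is a multiple of $1/p$. Every $s$ then has a net point $s'$ with $|\varphi_s(k_i)-\varphi_{s'}(k_i)|\le1/p$ for all $i$.

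Outside an event of probability $2e^{-cp}$, the spectrum of $S$ lies in $[1/C,C]$. The ordered eigenvalues of $U=S^{-1/2}KS^{-1/2}$ are then those of $K$ multiplied by factors in $[1/C,C]$. For such a factor $\chi$, the value $\varphi_s(\chi k)$ is a $C$-Lipschitz function of $\varphi_s(k)$. Since $T_s=S^{-1/2}\varphi_s(U)S^{1/2}$, we get $\|T_s-T_{s'}\|\le C^2/p$. A union bound over the net proves the upper bound.

**Step V: Sharpness.** Choose $I$ with $q/p\to(\rho+1)/(2\rho)$. Let $\Sigma_2^{-1/2}\Sigma_1\Sigma_2^{-1/2}$ be diagonal, with entries $1/\lambda$ on $I$ and $\lambda$ on $I^c$. With probability tending to one,
$$K_{I^cI^c}\succeq c'\lambda\,\mathrm{Id},\qquad \|K_{II^c}\|=O(1),\qquad \|K_{II}\|=O(1/\lambda),$$
where the constants do not depend on $p$ or $\lambda$. Block inversion of $S+sK$ gives $\|T_s-\Pi_I\|=O(1/\lambda)$.

The squared singular values of $W_{II}^{-1}W_{II^c}$ follow Wachter's law [6; 7, Chapter 4]. Its upper edge is $t^2$, where $t$ solves the limit of the equation $t\sqrt n=\sqrt{q'}+\sqrt{(1+t^2)q}$. Our choice gives $q/q'\to1+t_*^2$, which is the equality case of the second inequality in (D.3). So $t=t_*$ and $\|\Pi_I\|\ge\Lambda_*-o(1)$. Taking $\lambda$ large and fixed completes the proof. $\square$

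## E Proof of Proposition 3.6

Condition on $K$. The extreme eigenvalues of $S$ have the same limits as in the Gaussian case [7, Chapter 5]. Regard $Z_2$ as a corner of a Wigner matrix. Wigner matrices with finite moments are asymptotically free from bounded deterministic matrices that have a limiting distribution [20, Chapter 4]. Hence the trace limits of Appendix A are unchanged. By (3.1), it remains to show that $\lambda_{\min}(H_J)$ has an unchanged limit for every real $J$.

We use the following result [21, Theorem 2.6]. Let $X$ be a $d\times d$ self-adjoint matrix. Suppose $X-\mathbb EX$ is a sum of independent centered self-adjoint terms, each of norm at most $r$. Put
$$\varsigma^2=\|\mathbb E(X-\mathbb EX)^2\|,\qquad \varsigma_*^2=\sup_{\|x\|=\|y\|=1}\operatorname{Var}\langle x,Xy\rangle.$$
With probability at least $1-de^{-t}$, the spectra of $X$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance
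$$C\big(\varsigma_*t^{1/2}+r^{1/3}\varsigma^{2/3}t^{2/3}+rt\big).$$

Truncate the entries of $Z_2$ at $p^{1/10}$, then center and rescale them. With probability tending to one, this changes $Z_2/\sqrt p$ by $o(1)$ in norm.

Fix $z\in\mathbb R$. Let $\mathcal L_0$ be the matrix $\mathcal L$ of Appendix B, with $S$ replaced by $0$ and with $z$ subtracted from its first diagonal block. Let $V$ consist of the first two columns of the $3\times3$ identity, and set
$$X=\begin{pmatrix}\mathcal L_0&V\otimes Z_2^\top/\sqrt p\\V^\top\otimes Z_2/\sqrt p&-E\otimes\mathrm{Id}\end{pmatrix}.$$
Two Schur complements, both with respect to blocks with bounded inverses, reduce $X$ to $H_J-z$. On the event $\|Z_2\|\le C\sqrt p$, this gives
$$\|(H_J-z)^{-1}\|\le\|X^{-1}\|\le C\big(1+\|(H_J-z)^{-1}\|\big).$$

For this $X$, we have $\varsigma=O(1)$, $\varsigma_*=O(p^{-1/2})$ and $r=O(p^{-2/5})$. With $t=2\log p$, the Hausdorff distance above tends to zero. So the distance from $z$ to the spectrum of $H_J$ tends to zero if it does so in the Gaussian case, and otherwise stays bounded below. These distances are 1-Lipschitz in $z$, and the spectra are bounded. The spectra therefore have the same Hausdorff limit, which proves the claim. $\square$
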